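# Prophet Sharing: A Characterization of Fair Online Selection from Samples, and the Optimal Single-Sample Guarantee for Each Candidate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online selection of up to $k$ candidates whose values are independent, whose arrival order is fixed in advance, and whose distributions are known only through samples. Arsenis and Kleinberg [10] defined identity-independent fairness (IIF) and time-independent fairness (TIF) for such problems. McIntyre, Steinberg, Westbrook, and Zhang [12] asked what these properties allow with many selections, and with only one sample.

For any number of samples and selections, we characterize the hiring probabilities that a TIF algorithm can offer, and likewise those of an IIF and TIF algorithm. One explicit algorithm attains all of them.

We then determine, for every $k$, the largest $\gamma$ such that a single-sample algorithm can hire each candidate, at each value, with at least $\gamma$ times the prophet's probability. The answer comes from an optimal stopping problem for a random walk, and equals $\frac12,\frac7{12},\frac{19}{30},\dots$. Requiring TIF costs nothing. Requiring IIF costs exactly as much as giving the prophet one more pick, which yields $\frac13,\frac7{15},\frac{13}{24},\dots$. Our algorithms also achieve these ratios in expected value, but the optimality claims concern the guarantee for each candidate.

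The optimal algorithm takes exponential time. We also give a single-sample algorithm that runs in time $O(n\log n)$, is IIF and TIF, and is $(1-2/\sqrt k)$-competitive in expected value.

**Keywords:** Online algorithms, prophet inequalities, fairness, k-select, single sample, Border's theorem, optimal stopping

**Contents**

1. Introduction
2. An Explicit Algorithm for Any Opening Rule
3. A Characterization of Fair Algorithms
4. Optimal Single-Sample Guarantees with $k$ Selections
5. A Fast Single-Sample Algorithm Satisfying IIF and TIF
6. Open Questions

## 1 Introduction

Imagine that you have $k$ positions to fill and must answer each applicant at the end of their interview. All you know beforehand is one score from each applicant's past. You would like to promise everyone that their chance of an offer depends on how well they do, and not on their name or their place in the schedule. Which such promises can you keep? How generous can they be?

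In the usual model, candidate $i\in[n]$ has a value $X_i\ge0$ drawn independently from a distribution $F_i$, and the benchmark is a *prophet* who takes the $k$ largest values. For $k=1$ and known distributions, an online algorithm can earn half of the prophet's expected value [2]. A single sample from each distribution suffices for this [8], and for a ratio of $1-O(1/\sqrt k)$ with $k$ selections [7].

Arsenis and Kleinberg [10] formalized the promise above as IIF and TIF. For $k=1$ they characterized the fair algorithms when the distributions are known, gave a fair $\frac19$-competitive algorithm using two samples, and asked whether one sample is enough. McIntyre et al. [12] improved the analysis to $\frac16$. They also proved that the $k$th largest sample is a $\frac12$-competitive threshold (see also [13]), although this algorithm is not fair. They asked whether $\frac16$ can be beaten, whether one sample is enough, and whether a fair algorithm with $k$ selections can have a ratio tending to $1$.

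Several recent single-sample algorithms select each element with exactly half of the prophet's probability, for matroids [15] and for matchings [18]; Cristi and Zhang [17] obtain a similar result for XOS auctions. Such algorithms are TIF. They are not IIF, because the prophet's probability of taking a given value depends on who holds it. In this paper we describe all TIF algorithms for selecting $k$ candidates from samples, and use the description to find the best ones.

### 1.1 Our results

An *$m$-sample algorithm* does not know the $F_i$. It receives $Y=(Y_1,\dots,Y_n)$, where $Y_i$ consists of $m\ge1$ independent samples from $F_i$. Candidates then reveal their identities and values in an order $\pi$ that is fixed independently of all randomness. The algorithm is *$k$-select* if, on every input, it hires at most $k$ candidates with probability one.

Write $P_i^\pi(x)$ for the probability that $i$ is hired when $X_i$ is set to $x$.

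**Definition 1 (IIF and TIF [10]).** *An algorithm is IIF if, for all distributions, $P_i^\pi(x)$ does not depend on $i$. It is TIF if, for all distributions, $P_i^\pi(x)$ does not depend on $\pi$.*

Our algorithms meet their guarantees for all distributions and all $x$, without being told $\pi$. Our impossibility results hold even if $\pi$ is known, and they use only finitely supported distributions and values in their supports.

**Definition 2 (Opening rule).** *An opening rule is a list $q=(q_1,\dots,q_n)$ of measurable functions $q_i(x,y)\in[0,1]$ that are symmetric in the $m$ samples of each candidate. An algorithm implements $q$ if $P_i^\pi(x)=\mathbb E[q_i(x,Y)]$ for all distributions and all $\pi,i,x$.*

One should think of $q_i(x,y)$ as the chance that $i$ would be hired if interviewed first.

**Definition 3 (Decks and backward sets).** *Give each candidate $j$ a fixed deck $(z_{j,0},\dots,z_{j,m})$ of values. Draw independent uniform indices $\sigma_j\in\{0,\dots,m\}$, let $X_j=z_{j,\sigma_j}$, and let $Y_j$ be the rest of the deck. Given an order, a set $S=S(\sigma)\subseteq[n]$ is backward if the event $i\in S$ is determined by $\sigma_i$ and the indices of the candidates arriving after $i$.*

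In the next algorithm, candidates are renamed $1,\dots,n$ in order of arrival. A *re-deal* at time $t$ pools $X_j$ with $Y_j$ for each $j<t$, and chooses uniformly and independently which of these $m+1$ entries serves as the value. It keeps $X_t$ and $Y_t,\dots,Y_n$ fixed.

**Algorithm 1: Balancing Algorithm**

```
Data: an opening rule q, samples Y
ℓ ← 0
for t = 1, ..., n do
    Observe X_t.
    r_t ← the expectation of q_t(X_t, Y) on a random re-deal
    μ_t ← the law of the number of hires that this algorithm
          makes among 1, ..., t−1 on a random re-deal
    With probability min{1, (r_t − μ_t({0,...,ℓ−1}))_+ / μ_t(ℓ)},
        hire t and set ℓ ← ℓ + 1.
end
```

**Theorem 1.** *Let $m,k\ge1$.*

*(a) An $m$-sample algorithm is TIF if and only if it implements an opening rule $q$. It is then IIF if and only if $q_1=\dots=q_n$.*

*(b) Some $k$-select algorithm implements $q$ if and only if, for every order, every choice of decks, and every backward set $S$,*
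$$\mathbb E\Big[\sum_{i\in S}q_i(X_i,Y)\Big]\le \mathbb E\big[\min(|S|,k)\big].\tag{1}$$

*(c) Algorithm 1 implements every $q$, and it is $k$-select whenever the inequalities (1) hold.*

Algorithm 1 never refers to $k$, so it is the best implementation of $q$ for all budgets at once. The remaining results take $m=1$.

**Definition 4 (Shares).** *An offline rule with $K$ picks is a list of measurable functions $g_i(w)\in[0,1]$ of a value vector $w$, with $\sum_i g_i(w)\le K$. Let $(w_{-i},x)$ denote $w$ with entry $i$ replaced by $x$. An algorithm gives a $\gamma$-share of $g$ if, for all distributions and all $\pi,i,x$,*
$$P_i^\pi(x)\ge\gamma\,\mathbb E[g_i(X_{-i},x)].$$

The *$K$-prophet* is the rule that takes the $K$ largest values and breaks ties uniformly at random. Giving a $\gamma$-share of it is also called being $\gamma$-probability-competitive [9, 18]. Multiplying by $x$, integrating against $F_i$, and summing over $i$ shows that it implies $\mathbb E[\mathrm{ALG}]\ge\gamma\,\mathbb E[\mathrm{PROPHET}]$.

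Theorem 1 identifies the best fair algorithm against each individual benchmark.

**Theorem 2.** *Fix an offline rule $g$ and $\gamma\in[0,1]$. A single-sample $k$-select TIF algorithm giving a $\gamma$-share of $g$ exists if and only if Algorithm 1 is $k$-select for*
$$q_i(x,y)=\gamma\, g_i(y_{-i},x).$$
*One that is also IIF exists if and only if Algorithm 1 is $k$-select for*
$$q_i(x,y)=\gamma\max_{l\in[n]} g_l(y_{-l},x).$$

Against the prophet we can compute the answer. Toss a fair coin repeatedly, and let $N_t$ and $M_t$ count the heads and tails in the first $t$ tosses. Let $\rho$ be the first time that $N_t=k$ or $M_t=K$. Define $\beta(k,K)$ by
$$\frac1{\beta(k,K)}=1+\max_{1\le\tau\le\rho}\frac{\mathbb E\big[(K-M_\tau)\,\mathbb 1(N_\tau=k)\big]}{\mathbb E[N_\tau]},\tag{2}$$
where $\tau$ ranges over the finitely many stopping times between $1$ and $\rho$.

**Theorem 3.** *Let $k,K\ge1$, and consider single-sample $k$-select algorithms.*

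*(a) For every offline rule $g$ with $K$ picks, some TIF algorithm has $P_i^\pi(x)=\beta(k,K)\,\mathbb E[g_i(X_{-i},x)]$.*

*(b) Some IIF and TIF algorithm gives a $\beta(k,K+1)$-share of the $K$-prophet.*

*(c) Both constants are optimal. If $\gamma>\beta(k,K)$, then for some $n$ no algorithm, fair or not, gives a $\gamma$-share of the $K$-prophet. If $\gamma>\beta(k,K+1)$, then for some $n$ no IIF algorithm does. These statements hold even for one fixed order.*

For the usual prophet, $K=k$, the optimal shares begin as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| No fairness, or TIF: $\beta(k,k)$ | $1/2$ | $7/12$ | $19/30$ | $187/280$ |
| IIF, or IIF and TIF: $\beta(k,k+1)$ | $1/3$ | $7/15$ | $13/24$ | $393/664$ |

Both rows are $1-\Theta(1/\sqrt k)$; see Section 4.4. Thus one algorithm answers all three questions of [12] mentioned above.

Two other consequences are worth noting. First, $\beta(1,K)=1/(K+1)$, so Kennedy's inequality for one pick against the prophet's top $K$ ([3], and [12, Section 2.1.1]) holds for a single-sample TIF algorithm. Second, with known distributions and $k=2$, the contention resolution scheme of Jiang, Ma, and Zhang [11] gives a share above $0.614$: activate each candidate with the prophet's probability. Since $7/12<0.614$, one sample is strictly weaker than full knowledge for this guarantee, in contrast with $k=1$.

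Our last result gives up the optimal constant in return for speed. Attach an independent uniform tag to each value and sample to break ties. Let $\mathrm{Top}(W)$ be the set of indices of the $h$ largest entries of $W$, or all indices if $n\le h$.

**Algorithm 2: Single-Sample Counter Algorithm**

```
Data: Y_i ~ F_i
B ← ⌈√k⌉,  h ← k − B + 1,  W ← Y,  R ← ∅
c ← a uniform element of {0, ..., B−1}
for each arriving candidate i do
    W' ← W with entry i replaced by X_i
    Δ ← |R ∩ Top(W)| − |R ∩ Top(W')|
    if fewer than h entries of W exceed X_i, and c ≤ B−2, then hire i
    if 0 ≤ c + Δ ≤ B−1 then W ← W' and c ← c + Δ
    R ← R ∪ {i}
end
```

**Theorem 4.** *Algorithm 2 is $k$-select, IIF, and TIF, and can be run in time $O(n\log n)$. Against the $k$-prophet,*
$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac2{\sqrt k}\Big)\mathbb E[\mathrm{PROPHET}].$$

### 1.2 Our techniques

An algorithm that is fair for all distributions must be fair on every choice of decks, even after we condition on the cards dealt to the current and later candidates. This follows from the classical uniqueness argument for symmetric unbiased estimators [1]. It gives the necessity of (1), which plays the role of Border's inequalities for auctions [5].

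Algorithm 1 combines two known ideas. Re-dealing earlier candidates while conditioning on the later samples is used by Kaplan and Naori [18], and closely related reshuffling by Cristi and Zhang [17]. Hiring first on the histories with the fewest hires is Alaei's magician [6], shown to be optimal for known distributions in [11]. Our observation is that the expected overflow of the combined algorithm obeys the recursion of a control problem that runs backward in time. Any overflow therefore produces a violated inequality (1).

For Theorem 3, we compare a backward set with a tangent copy of itself. The case $k=K=1$ of this comparison is a known inequality for tangent sequences [4]. We find the sharp constant for all $k$ and $K$, and turn the optimal stopping time into a hard instance.

Algorithm 2 maintains a reference vector by reversible updates, as in the matroid algorithms of [15]. Replacing samples by real values while preserving a distribution also appears in [10, 14]. A random allowance of order $\sqrt k$ is used for single-sample contention resolution in [16].

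## 2 An Explicit Algorithm for Any Opening Rule

In this section we prove Theorem 1(c). Fix the order, and rename the candidates so that it is $1,\dots,n$. Let $L_t$ be the number of hires before time $t$, and write $\sigma_{\ge t}=(\sigma_t,\dots,\sigma_n)$.

### 2.1 Algorithm is well-defined

We argue by induction on $t$. At time $t$, the algorithm has seen all $m+1$ entries of each earlier candidate, so it can list the $(m+1)^{t-1}$ re-deals. Its behavior before time $t$ is already defined on each of them, so it can compute $r_t$ and $\mu_t$. The actual input is one of the re-deals, so $\mu_t(\ell)>0$ with probability one. The same induction shows that the algorithm is measurable and symmetric in each candidate's samples.

All re-deals of an input give the same $r_t$ and $\mu_t$. In particular, for fixed decks,
$$r_t=\mathbb E[q_t(X_t,Y)\mid\sigma_{\ge t}],\qquad \mu_t(\ell)=\Pr[L_t=\ell\mid\sigma_{\ge t}].$$

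### 2.2 Algorithm implements $q$

By construction,
$$\Pr[t\text{ is hired},\,L_t=\ell\mid\sigma_{\ge t}]=\min\Big\{\mu_t(\ell),\ \big(r_t-\Pr[L_t<\ell\mid\sigma_{\ge t}]\big)_+\Big\}.$$
Summing over $\ell\ge j$ gives, for each integer $j\ge0$,
$$\Pr[t\text{ is hired},\,L_t\ge j\mid\sigma_{\ge t}]=\big(r_t-\Pr[L_t<j\mid\sigma_{\ge t}]\big)_+.\tag{3}$$

With $j=0$, this says that the probability of hiring $t$ and the quantity $q_t(X_t,Y)$ have the same average over the re-deals of any input. Now draw the input from arbitrary distributions, with $X_t$ set to $x$. The $m+1$ draws of each earlier candidate are exchangeable, so a re-deal does not change the law of the input. Taking expectations gives $P_t^\pi(x)=\mathbb E[q_t(x,Y)]$.

### 2.3 Algorithm is $k$-select

**Lemma 1.** *For every choice of decks and every $k$, there is a backward set $S$ such that*
$$\mathbb E[(L_{n+1}-k)_+]=\mathbb E\Big[\sum_{i\in S}q_i(X_i,Y)-\min(|S|,k)\Big].$$

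*Proof.* Let $\Phi_t(j)=\mathbb E[(L_t-j)_+\mid\sigma_{\ge t}]$. For $j\ge1$ we have
$$\Pr[L_t\ge j\mid\sigma_{\ge t}]=\Phi_t(j-1)-\Phi_t(j).$$
Hiring $t$ raises $(L_t-j)_+$ by one exactly when $L_t\ge j$. Hence (3) gives
$$\mathbb E[(L_{t+1}-j)_+\mid\sigma_{\ge t}]=\begin{cases}\Phi_t(0)+r_t,& j=0,\\ \max\{\Phi_t(j),\ \Phi_t(j-1)+r_t-1\},& j\ge1.\end{cases}\tag{4}$$

We claim that for each $t$, each $j\ge0$, and each value of $\sigma_{\ge t}$, there is a set $S_{t,j}\subseteq[t-1]$, backward as a function of $\sigma_1,\dots,\sigma_{t-1}$, with
$$\Phi_t(j)=\mathbb E\Big[\sum_{i\in S_{t,j}}r_i-\min(|S_{t,j}|,j)\ \Big|\ \sigma_{\ge t}\Big].$$
For $t=1$, take the empty set. To pass from $t$ to $t+1$, fix $\sigma_{\ge t+1}$ and define $S_{t+1,j}$ separately for each value of $\sigma_t$:

- If $j=0$, take $S_{t,0}\cup\{t\}$.
- If $j\ge1$ and the first term attains the maximum in (4), take $S_{t,j}$.
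- Otherwise, take $S_{t,j-1}\cup\{t\}$.

This set is backward. Since $\min(s+1,j)=1+\min(s,j-1)$ for $j\ge1$, the inductive hypothesis shows that its conditional value given $\sigma_{\ge t}$ is the right side of (4). Averaging over $\sigma_t$ proves the claim.

Finally, take $S=S_{n+1,k}$. The event $i\in S$ is determined by $\sigma_{\ge i}$, so we may replace $r_i$ by $q_i(X_i,Y)$ inside the expectation. □

If (1) holds, Lemma 1 shows that $L_{n+1}\le k$ with probability one for every choice of decks. Every input occurs with positive probability for some choice of decks, so the algorithm is $k$-select. This proves Theorem 1(c).

## 3 A Characterization of Fair Algorithms

We may assume that an algorithm starts by shuffling each candidate's samples. This changes neither $P_i^\pi$ nor the property of being $k$-select.

### 3.1 From distributions to decks

Fix decks. For positive probability vectors $\lambda_j=(\lambda_{j,0},\dots,\lambda_{j,m})$, let $F_j$ put mass $\lambda_{j,l}$ on $z_{j,l}$, adding the masses of repeated entries.

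**Lemma 2.** *For each $j$, let $D_j\subseteq\{0,\dots,m\}$. Let $f$ be a function of $|D_j|$ independent draws from $F_j$ for each $j$, and suppose that $\mathbb E[f]=0$ for all $\lambda$. Then $f$ sums to zero over all ways of filling each block $j$ with an ordering of the entries $(z_{j,l})_{l\in D_j}$.*

*Proof.* The expectation is a polynomial in $\lambda$ that is homogeneous of degree $|D_j|$ in $\lambda_j$. By homogeneity it vanishes on the whole positive orthant, so it is the zero polynomial. The sum in the statement is its coefficient of $\prod_j\prod_{l\in D_j}\lambda_{j,l}$. □

### 3.2 Proof of Theorem 1

An algorithm that implements $q$ is clearly TIF. Conversely, given a TIF algorithm, choose for each $i$ an order in which $i$ comes first. Let $q_i(x,y)$ be the probability of hiring $i$ in that order, given value $x$ and samples $y$. Then $P_i^\pi(x)=\mathbb E[q_i(x,Y)]$ for that order, and hence for all orders.

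If all $q_i$ are equal, the algorithm is IIF. Conversely, suppose it is IIF, and fix $x$ and $y$. Use the decks $(x,y_j)$, so that $x$ is in every support. Lemma 2, with $f=q_i(x,\cdot)-q_l(x,\cdot)$ and $D_j=\{1,\dots,m\}$, gives $q_i(x,y)=q_l(x,y)$. This proves (a).

Section 2 proves sufficiency in (b). For necessity, suppose that a $k$-select algorithm implements $q$. Fix the order $1,\dots,n$ and the decks. Let $a_i(x,Y,X_{<i})$ be the probability of hiring $i$ with value $x$, given the samples and the earlier values.

Fix $\sigma_{\ge i}$ and put $x=z_{i,\sigma_i}$. The function $f=a_i(x,Y,X_{<i})-q_i(x,Y)$ has expectation zero for all $\lambda$. It uses $m+1$ draws from $F_j$ for $j<i$, and $m$ draws for $j\ge i$. Apply Lemma 2 with $D_j=\{0,\dots,m\}$ for $j<i$, and $D_j=\{0,\dots,m\}\setminus\{\sigma_j\}$ for $j\ge i$. By symmetry in the samples, we obtain
$$\Pr[i\text{ is hired}\mid\sigma_{\ge i}]=\mathbb E[q_i(X_i,Y)\mid\sigma_{\ge i}].$$
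Let $H$ be the set of hires. For any backward set $S$, multiply by $\mathbb 1(i\in S)$, take expectations, and sum over $i$:
$$\mathbb E\Big[\sum_{i\in S}q_i(X_i,Y)\Big]=\mathbb E\big[|H\cap S|\big]\le\mathbb E[\min(|S|,k)].$$
This completes the proof. □

### 3.3 Proof of Theorem 2

Since $Y_{-i}$ has the law of $X_{-i}$, an implementation of either displayed rule gives a $\gamma$-share of $g$. An implementation of the second rule is IIF. This proves both "if" statements.

Conversely, suppose a $k$-select TIF algorithm gives a $\gamma$-share of $g$, and let $q'$ be its opening rule. Fix $i,x,y$. Let $F_j$ be the point mass at $y_j$ for $j\ne i$, and let $F_i$ put mass $1-\eta$ on $y_i$ and $\eta$ on $x$. Letting $\eta\to0$ in the guarantee gives
$$q'_i(x,y)\ge\gamma\, g_i(y_{-i},x).$$
If the algorithm is also IIF, all $q_i'$ coincide, so each is at least $\gamma\max_l g_l(y_{-l},x)$.

By Theorem 1(b), $q'$ satisfies (1). Therefore so does every smaller opening rule, and Theorem 1(c) finishes the proof. □

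## 4 Optimal Single-Sample Guarantees with $k$ Selections

In this section we prove Theorem 3. Each deck now has two cards.

### 4.1 The stopping problem

Fix $\gamma\in[0,1]$ and let $\delta=1-\gamma$. For integers $a,b\ge0$, define $V(0,b)=\gamma b$, $V(a,0)=0$, and
$$V(a,b)=\max\Big\{0,\ \frac{V(a-1,b)+V(a,b-1)-\delta}{2}\Big\}\qquad(a,b\ge1).\tag{5}$$
This is the dynamic program for a game in which we may stop at any time, pay $1$ for each head, and earn $\gamma$ for each tail. Starting from $(k,K)$, the game ends by time $\rho$, with a bonus of $\gamma(K-M_\rho)$ if $N_\rho=k$. Optional stopping gives $\mathbb E[M_\tau]=\mathbb E[N_\tau]$, so
$$V(k,K)=\max_{0\le\tau\le\rho}\Big(\gamma\,\mathbb E[(K-M_\tau)\mathbb 1(N_\tau=k)]-\delta\,\mathbb E[N_\tau]\Big).$$
Comparing with (2), we see that
$$V(k,K)=0\iff\gamma\le\beta(k,K).\tag{6}$$

**Lemma 3.** *For $a,b\ge1$, we have $V(a,b)\ge V(a-1,b-1)-\delta$.*

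*Proof.* Induction using (5) gives $V(a,b)\ge\gamma b-a$ for all $a,b\ge0$. This proves the lemma when $a=1$. The lemma is also immediate when $V(a-1,b-1)=0$, which includes the case $b=1$.

In the remaining case $a,b\ge2$, and the second term of (5) defines $V(a-1,b-1)$. By induction on $a+b$,
$$V(a,b)\ge\frac{\big(V(a-2,b-1)-\delta\big)+\big(V(a-1,b-2)-\delta\big)-\delta}{2}=V(a-1,b-1)-\delta.\qquad\square$$

Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped. The *tangent copy* of a backward set $S$ is
$$S'(\sigma)=\{i:\ i\in S(\sigma^{(i)})\}.$$

**Lemma 4.** *For every backward set $S$ and all $a,b\ge0$,*
$$\mathbb E\big[\gamma\min(|S'|,b)-\min(|S|,a)\big]\le V(a,b).$$

*Proof.* We use induction on $n$. The cases $n=0$, $a=0$, and $b=0$ are immediate. Otherwise, condition on the index $\sigma_n$ of the last candidate. Then $S\cap[n-1]$ is a backward set with tangent copy $S'\cap[n-1]$. Whether $n\in S$ depends only on $\sigma_n$, which leaves three cases.

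- If $n\in S$ for neither value of $\sigma_n$, then $n$ lies in neither set. The expectation is at most $V(a,b)$.
- If $n\in S$ for both values, then $n$ lies in both sets. The expectation is at most $V(a-1,b-1)-\delta$, and Lemma 3 applies.
- If $n\in S$ for exactly one value, then $n$ is equally likely to lie in $S\setminus S'$ or in $S'\setminus S$. The expectation is at most
$$\tfrac12\big(V(a-1,b)-1\big)+\tfrac12\big(V(a,b-1)+\gamma\big)\le V(a,b).\qquad\square$$

### 4.2 The algorithms

For Theorem 3(a), let $\gamma=\beta(k,K)$ and $q_i(x,y)=\gamma g_i(y_{-i},x)$. Fix decks, an order, and a backward set $S$. The vector $(Y_{-i},X_i)$ is the sample vector dealt by $\sigma^{(i)}$. Changing variables from $\sigma$ to $\sigma^{(i)}$ in the $i$th term gives
$$\mathbb E\Big[\sum_{i\in S}q_i(X_i,Y)\Big]=\gamma\,\mathbb E\Big[\sum_{i\in S'}g_i(Y)\Big]\le\gamma\,\mathbb E[\min(|S'|,K)]\le\mathbb E[\min(|S|,k)].$$
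The last step uses Lemma 4 and (6). Thus (1) holds, and Algorithm 1 proves (a).

For (b), let $g^K$ denote the $K$-prophet, and realize its tie-breaking by independent uniform tags. Then $g_l^K(y_{-l},x)$ is the probability that fewer than $K$ entries of $y_{-l}$ beat $x$. On that event, fewer than $K+1$ entries of $y_{-i}$ beat $x$, for every $i$. Therefore
$$\max_l g^K_l(y_{-l},x)\le g_i^{K+1}(y_{-i},x).$$
Multiplied by $\beta(k,K+1)$, the right side satisfies (1) by the argument for (a). Hence so does the left side, which does not depend on $i$. Algorithm 1 implements it, is IIF and TIF, and gives the required share. □

### 4.3 Tightness

Fix the order $1,\dots,n$, and let
$$X_i=\begin{cases}i&\text{w.p. }\epsilon,\\0&\text{w.p. }1-\epsilon.\end{cases}$$
Consider any single-sample $k$-select algorithm that gives a $\gamma$-share of the $K$-prophet in this order. Set $J=K$ in general, and $J=K+1$ if the algorithm is IIF. We will show that $\gamma\le\beta(k,J)+o(1)$ as $n\to\infty$ and then $\epsilon\to0$, where the error term does not depend on the algorithm.

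**Lemma 5.** *Let $y=(y_i,\dots,y_n)$, with $y_j\in\{0,j\}$, have $y_i=0$ and fewer than $J$ positive entries. Then*
$$\Pr[i\text{ is hired}\mid X_i=i,\ Y_{\ge i}=y]\ge\gamma.$$

*Proof.* Call this probability $p$. It depends only on $F_1,\dots,F_{i-1}$, since the algorithm does not know the distributions and has not yet seen the later values. We may therefore evaluate it on a different instance. Keep $F_1,\dots,F_{i-1}$, let $F_j$ be the point mass at $y_j$ for $j>i$, and let $F_i$ put mass $1-\eta$ on $0$ and $\eta$ on $i$.

Suppose first that $y$ has fewer than $K$ positive entries. All earlier values are below $i$, so the prophet always takes candidate $i$ when $X_i=i$. Thus $\gamma\le P_i^\pi(i)\le p+\eta$.

Otherwise, the algorithm is IIF and $y$ has exactly $K$ positive entries. Choose $j>i$ with $y_j=j$, and move mass $\eta$ of $F_j$ from $j$ to $i$. If $X_j=i$, only $K-1$ values exceed it, and it is tied with another value with probability $\eta$. So the prophet takes $j$ with probability at least $1-\eta$. By IIF,
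$$\gamma(1-\eta)\le P_j^\pi(i)=P_i^\pi(i)\le p+2\eta.$$
In both cases, let $\eta\to0$. □

Let $\tau$ attain the maximum in (2) for the pair $(k,J)$. Extend it to a stopping time $\hat\tau$ as follows. If $N_\tau<k$, stop at $\tau$. If $N_\tau=k$, continue until there are $J$ tails. Then $\hat\tau$ has finite mean, and every toss up to $\hat\tau$ is preceded by fewer than $J$ tails. Moreover, $\min(N_{\hat\tau},k)=N_\tau$, and Wald's identity gives
$$\mathbb E[N_{\hat\tau}]=\mathbb E[M_{\hat\tau}]=\mathbb E[N_\tau]+\mathbb E[(J-M_\tau)\mathbb 1(N_\tau=k)]=\frac{\mathbb E[N_\tau]}{\beta(k,J)}.\tag{7}$$

Now fix an integer $T$, and scan the candidates of the original instance from $n$ down to $1$. Read $(X_i,Y_i)=(i,0)$ as a head and $(0,i)$ as a tail, and skip $(0,0)$. End the scan after $\min(\hat\tau,T)$ tosses, or earlier if we meet a pair $(i,i)$ or run out of candidates. Let $S$ be the set of candidates read as heads.

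The event $i\in S$ is determined by $(X_j,Y_j)_{j\ge i}$, and it implies that $X_i=i$ and that $Y_{\ge i}$ satisfies the hypothesis of Lemma 5. The later values $X_{>i}$ are independent of everything the algorithm uses up to time $i$. Hence
$$\Pr[i\text{ is hired},\ i\in S]\ge\gamma\Pr[i\in S].$$
Summing over $i$ gives $\gamma\,\mathbb E[|S|]\le\mathbb E[\min(|S|,k)]$.

Each pair that is not skipped equals $(i,i)$ with probability $\epsilon/(2-\epsilon)$, and is otherwise a fair toss. As $n\to\infty$ and then $\epsilon\to0$, the law of $|S|\le T$ therefore converges to that of $N_{\min(\hat\tau,T)}$. If a $\gamma$-share were possible for every $n$, we would obtain
$$\gamma\,\mathbb E[N_{\min(\hat\tau,T)}]\le\mathbb E[\min(N_{\hat\tau},k)]=\mathbb E[N_\tau].$$
Letting $T\to\infty$ and using (7) gives $\gamma\le\beta(k,J)$. This proves Theorem 3(c). □

### 4.4 Evaluating the constants

The table in Section 1.1 is computed from (5) and (6). For example, when $\frac12\le\gamma\le\frac34$,
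$$V(1,1)=\gamma-\tfrac12,\qquad V(1,2)=2\gamma-\tfrac34,\qquad V(2,1)=0,\qquad V(2,2)=\big(\tfrac32\gamma-\tfrac78\big)_+,$$
so $\beta(2,2)=\frac7{12}$. Similarly, $V(1,K)=0$ exactly when $\gamma K\le1-\gamma$, so $\beta(1,K)=\frac1{K+1}$.

**Proposition 1.** *For $K\ge k$, we have $\beta(k,K)\ge k/(K+\sqrt{2k})$. Also,*
$$\beta(k,k+1)\le\beta(k,k)\le1-4^{-k}\binom{2k}{k}.$$
*In particular, both $\beta(k,k)$ and $\beta(k,k+1)$ are $1-\Theta(1/\sqrt k)$.*

*Proof.* For $\tau\le\rho$, optional stopping gives $\mathbb E[(N_\tau-M_\tau)^2]=\mathbb E[\tau]=2\mathbb E[N_\tau]$. Markov's inequality gives $\Pr[N_\tau=k]\le\mathbb E[N_\tau]/k$. On the event $N_\tau=k$, we have $K-M_\tau=(K-k)+(N_\tau-M_\tau)$. By Cauchy–Schwarz, the ratio in (2) is therefore at most $(K-k)/k+\sqrt{2/k}$. This is the lower bound.

Theorem 3(b) and (c) imply $\beta(k,k+1)\le\beta(k,k)$. For the last inequality, take $K=k$ and $\tau=\rho$, and keep tossing until time $2k$. If $M_\rho=k$, then $(k-M_{2k})_+=0$. Otherwise exactly $k-M_\rho$ tosses remain, so $k-M_{2k}$ is nonnegative with conditional mean $(k-M_\rho)/2$. Using the mean absolute deviation of the binomial distribution,
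$$\mathbb E[k-M_\rho]=2\,\mathbb E[(k-M_{2k})_+]=k\,4^{-k}\binom{2k}{k}.$$
This is the numerator in (2), and the denominator is $\mathbb E[M_\rho]=k-\mathbb E[k-M_\rho]$. The bound follows. □

## 5 A Fast Single-Sample Algorithm Satisfying IIF and TIF

In this section we prove Theorem 4. We regard the tags as part of the values, so that ties have probability zero. The running time follows by storing $W$ in a balanced search tree, in which each subtree records its size and its number of entries indexed by $R$.

### 5.1 Algorithm is $k$-select

We claim that after every step, the number of hires is at most
$$|R\cap\mathrm{Top}(W)|+c.$$
This quantity is at most $h+B-1=k$, and it is initially nonnegative.

If a step does not update $W$ and $c$, the quantity cannot decrease. If it does update them, then by the definition of $\Delta$ the quantity increases by exactly $\mathbb 1(i\in\mathrm{Top}(W'))$. It remains to check that every hire comes with an update in which $i\in\mathrm{Top}(W')$.

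Suppose $i$ is hired. Fewer than $h$ entries of $W$ exceed $X_i$, so $i\in\mathrm{Top}(W')$. Then $\mathrm{Top}(W')\setminus\{i\}$ is obtained from $\mathrm{Top}(W)\setminus\{i\}$ by removing at most one index, so $\Delta\in\{0,1\}$. Since $c\le B-2$, the update takes place.

### 5.2 Algorithm is IIF and TIF

**Lemma 6.** *For any fixed order, before each arrival, $W$ has law $F_1\times\dots\times F_n$, and $c$ is uniform and independent of $W$.*

*Proof.* This holds initially. Suppose it holds when $i$ arrives. The set $R$ is determined by the order, and $X_i$ is independent of $(W,c)$.

For each integer $d$, let $E_d$ be the set of triples $(W,X_i,c)$ for which $\Delta=d$ and $0\le c+d\le B-1$. On $E_d$, consider the map
$$(W,X_i,c)\mapsto(W',W_i,c+d).$$
Exchanging $W_i$ and $X_i$ reverses the sign of $\Delta$, so this map is a bijection from $E_d$ onto $E_{-d}$. It preserves measure, because $W_i$ and $X_i$ are exchangeable and $c$ is uniform.

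Extend the map by the identity outside $\bigcup_dE_d$. The result preserves the law of the triple, and its first and third coordinates are the new state of the algorithm. □

Since $X_i$ is independent of the state when $i$ arrives, Lemma 6 gives
$$P_i^\pi(x)=\Big(1-\frac1B\Big)\Pr[\text{fewer than }h\text{ of }Y_1,\dots,Y_n\text{ exceed }x],$$
where the probability includes the tags. The right side depends on neither $i$ nor $\pi$.

### 5.3 Algorithm is $(1-2/\sqrt k)$-competitive

If fewer than $h-1$ of the samples $Y_j$ with $j\ne i$ exceed $x$, then fewer than $h$ of all the samples do. So the algorithm gives a $(1-1/B)$-share of the prophet with $h-1=k-B$ picks.

The sum of the largest $k-B$ values is at least $1-B/k$ times the sum of the largest $k$. Since $\sqrt k\le B\le\sqrt k+1$, the competitive ratio is at least
$$\Big(1-\frac1B\Big)\Big(1-\frac Bk\Big)=1-\frac1B-\frac{B-1}{k}\ge1-\frac2{\sqrt k}.\qquad\square$$

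## 6 Open Questions

Theorem 3 finds the optimal guarantee for each candidate. An algorithm judged only by its expected total value has more freedom, since it may neglect values that contribute little. We do not determine the optimal ratio for that objective, even for IIF algorithms with one sample and one selection. By Theorem 1, the problem for TIF algorithms is now an optimization over opening rules subject to (1).

Algorithm 1 examines exponentially many re-deals. Can the constants $\beta(k,k)$ and $\beta(k,k+1)$ be attained in time polynomial in both $n$ and $k$?

Theorem 1 holds for any number of samples, but the proofs of Theorem 2 and Lemma 5 use the fact that a single sample can be pinned down by a point mass without losing anything. What is the optimal share with $m\ge2$ samples?

Finally, our proof of sufficiency relies on the past hires being summarized by one number. Is there a comparable characterization when the hires must be independent in a matroid?

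## References

[1] Paul R. Halmos. "The theory of unbiased estimation". In: *Annals of Mathematical Statistics* 17 (1946), pp. 34–43.

[2] Ulrich Krengel and Louis Sucheston. "On semiamarts, amarts, and processes with finite value". In: *Probability on Banach Spaces* 4 (1978), pp. 197–266.

[3] Douglas P. Kennedy. "Optimal stopping of independent random variables and maximizing prophets". In: *Annals of Probability* 13 (1985), pp. 566–571.

[4] Paweł Hitczenko. "Comparison of moments for tangent sequences of random variables". In: *Probability Theory and Related Fields* 78 (1988), pp. 223–230.

[5] Kim C. Border. "Implementation of reduced form auctions: a geometric approach". In: *Econometrica* 59 (1991), pp. 1175–1187.

[6] Saeed Alaei. "Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers". In: *SIAM Journal on Computing* 43.2 (2014), pp. 930–972.

[7] Pablo D. Azar, Robert Kleinberg, and S. Matthew Weinberg. "Prophet Inequalities with Limited Information". In: *SODA* (2014), pp. 1358–1377.

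[8] Aviad Rubinstein, Jack Z. Wang, and S. Matthew Weinberg. "Optimal Single-Choice Prophet Inequalities from Samples". In: *ITCS* (2020).

[9] José A. Soto, Abner Turkieltaub, and Victor Verdugo. "Strong Algorithms for the Ordinal Matroid Secretary Problem". In: *Mathematics of Operations Research* 46 (2021).

[10] Makis Arsenis and Robert Kleinberg. "Individual Fairness in Prophet Inequalities". In: *EC* (2022). arXiv:2205.10302.

[11] Jiashuo Jiang, Will Ma, and Jiawei Zhang. "Tight Guarantees for Multi-unit Prophet Inequalities and Online Stochastic Knapsack". In: *SODA* (2022), pp. 1221–1246.

[12] Quinn McIntyre, Ezra Steinberg, Peter Westbrook, and Ethan Zhang. "Estimated Prophet: The Prophet Inequality in Fair, Sample, and Multi-Selection Settings". SURIM report (2023).

[13] Pranav Nuti and Peter Westbrook. "Static Pricing for Single Sample Multi-unit Prophet Inequalities" (2024).

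[14] Mohammad Reza Aminian, Rad Niazadeh, and Pranav Nuti. "Stationary Online Contention Resolution Schemes: Theory and Applications to Bayesian Online Resource Allocation" (2026). arXiv:2603.21532.

[15] Hamed Abdi, Kiarash Banihashem, MohammadTaghi Hajiaghayi, Zhiyi Huang, Danny Mittal, and Sahil Singla. "As Easy as Rank One: Optimal Algorithms for Matroid Secretary and Single-Sample Matroid Prophet" (2026). arXiv:2611.08869.

[16] Shaddin Dughmi, Vasilis Livanos, and Pranav Nuti. "Optimal Contention Resolution from Samples" (2026). arXiv:2611.08673.

[17] Andrés Cristi and Jiechen Zhang. "An Optimal Single-Sample Prophet Inequality for XOS Valuations" (2026). arXiv:2612.38511.

[18] Haim Kaplan and David Naori. "Optimal Single-Sample Prophet Inequalities for Matching with Vertex Arrivals and Combinatorial Auctions with XOS Valuations". arXiv:2612.42074.
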